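# The price of selective shrinkage in non-orthogonal regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective shrinkage is the ability of a posterior mean to pull null regression coefficients toward zero while sparing the others. We determine its cost when it must hold whatever the values of the remaining coefficients. In Gaussian linear regression with $p$ variables, we require every null coefficient to have mean squared error at most $\eta$ times that of least squares. We consider a class of estimators containing the posterior mean under every prior, with a fixed or residual-based working variance, and global least squares minimizers for every penalty. Take an i.i.d. Gaussian design with $n=\lceil p^{1+a}\rceil$, $0<a<1$, and let $\eta=p^{-b}$, where $b>0$ and $b/(2a)$ is not an integer. The smallest maximal prediction risk in the class is then, with high probability, of order
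$$p\,(p^2/n)^{\lfloor b/(2a)\rfloor}\log p .$$
Thresholded least squares, which lies outside the class, meets the same requirement with risk of order $p\log p$. The displayed order is attained by a penalized estimator and by a posterior mean with a deflated working variance. For posterior means that use the true variance, we prove the same lower bound and an upper bound of order $p^{1+\lfloor b/a\rfloor}\log p$.

*Keywords:* Coordinate descent; Lower bound; Posterior mean; Selective shrinkage; Spike and slab prior

## 1. Introduction

Spike and slab priors (Mitchell and Beauchamp, 1988; George and McCulloch, 1993) are meant to treat null and non-null coefficients differently. Ishwaran and Rao (2005) made this precise for orthogonal designs through the selective shrinkage property of the posterior mean. Ishwaran and Rao (2011) obtained the property for general designs, with the dimension and the true coefficients held fixed. Their conditions on the prior were stricter than under orthogonality, and they conjectured that correlated designs call for some form of enforced sparsity. Later work established selection consistency in high dimensions under assumptions on sparsity and signal strength (Narisetty and He, 2014; Castillo et al., 2015).

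These extensions leave out one feature of the orthogonal theory. With an orthogonal design, a product prior and a fixed variance, the posterior mean of a coefficient depends only on its own least squares estimate. A null coefficient is therefore shrunk equally well whatever the other coefficients are. We ask how much of this can be kept in a non-orthogonal design when the prior may be chosen freely.

Call an estimator $\eta$-selective if each null coefficient has at most $\eta$ times the mean squared error of least squares, for all values of the other coefficients. Our main result (Theorem 3) concerns Gaussian errors and i.i.d. Gaussian designs with $n=\lceil p^{1+a}\rceil$, $0<a<1$. It gives the best maximal risk of an $\eta$-selective posterior mean or penalized estimator, with the working variance left free. On a logarithmic scale the answer is a staircase. Shrinkage by a factor $\eta=p^{-b}$ costs no more than it does under orthogonality until $\eta$ reaches $(p/n)^2$. Each further factor $(p/n)^2$ multiplies the risk by $p^2/n$. The order is exact up to constants, except at the jumps themselves.

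The lower bound (Theorem 1) holds for all $p\le n/2$. It exhibits a large signal of which every such estimator must, on average, remove at least half. In this sense a form of enforced sparsity is unavoidable. The upper bound (Theorem 2) holds for every design that is sufficiently close to orthogonal in operator norm. It rests on a bound for the step sizes of coordinate descent that is valid for every update order and every number of steps (Lemma 1).

Several earlier lower bounds are related. Brown and Low (1996), Leeb and Pötscher (2008) and Song and Cheng (2018) show that good behavior at null coefficients raises the maximal risk. Their results apply to arbitrary estimators, for which the price in our problem is only logarithmic. Other barriers concern the lasso (Zhao and Yu, 2006; Su et al., 2017), separable penalties (Zhang et al., 2017) or convex penalties (Bellec, 2018; Celentano and Montanari, 2022). We assume neither separability nor convexity, we do not require exact zeros, and we find how the price depends on the amount of shrinkage.

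Some of our tools are borrowed. That a posterior mean is the gradient of a convex function is classical (Brown, 1971). Controlling a convex object through arbitrary products of projections is an idea from the theory of the Skorokhod map (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). The proof of Lemma 1 views coordinate descent as an asynchronous iteration, in the spirit of Chazan and Miranker (1969). It uses jump counting and multiscale approximation from harmonic analysis (Jones et al., 2008; Hadac et al., 2009).

Section 2 describes the estimators and the shrinkage requirement. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. Spike and slab regression and selective shrinkage

Throughout, the data follow the model
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X$ is $n\times p$ of rank $p\ge2$. Let $s_j^2=\sigma^2\{(X^TX)^{-1}\}_{jj}$ be the variance of the $j$th ordinary least squares (OLS) estimate, and let $R$ be the correlation matrix of the OLS vector. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

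Identify the column space of $X$ with $\mathbb R^p$, let $P$ be the projection onto it, and put
$$\theta=X\beta/\sigma,\qquad z=Py/\sigma\sim N(\theta,I_p),\qquad T=X\hat\beta/\sigma$$
for an estimator $\hat\beta$. Let $\tilde u_j$ be the $j$th column of $X(X^TX)^{-1}$ and let $u_j=\tilde u_j/|\tilde u_j|$. Then
$$\langle u_j,\theta\rangle=\beta_j/s_j,\qquad \langle u_j,T\rangle=\hat\beta_j/s_j,\qquad \langle u_i,u_j\rangle=R_{ij}.$$

### 2.1. Posterior means and gradient rules

Take any prior $\pi$ for $\theta$ and a Gaussian likelihood with working variance $\hat\sigma^2=\tau^2\sigma^2$. The prior may be improper, provided the integral below is always finite. The posterior mean is $T=\nabla\psi(z)$, where
$$\psi(z)=\tau^2\log\int\exp\{\tau^{-2}(\langle z,v\rangle-|v|^2/2)\}\,\pi(dv)$$
is convex. This is the only property that our lower bound uses.

**Definition 1.** An estimator is a *gradient rule* if, for each value of the residual $y-Py$, there is a convex function $\psi:\mathbb R^p\to\mathbb R$ such that $T\in\partial\psi(z)$ for all $z$.

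The class includes the following estimators.

- Posterior means, where $\pi$ and $\hat\sigma$ may depend on $X$ and on the residual. This covers the rescaled model (6) of Ishwaran and Rao (2011), with any prior on the hypervariances and $\hat\sigma$ as in their Remark 1.
- Global minimizers of $|z-v|^2/2+f(v)$ for any penalty $f$. Here $\psi(z)=\max_v\{\langle z,v\rangle-|v|^2/2-f(v)\}$.
- Empirical Bayes posterior means whose prior hyperparameters maximize the marginal likelihood. Here $\psi$ is a maximum of convex functions.

### 2.2. Uniform selective shrinkage

**Definition 2.** An estimator is *$\eta$-selective* if $\mathbb E_\beta\hat\beta_j^2\le\eta s_j^2$ for every $j$ and every $\beta$ with $\beta_j=0$.

OLS is $1$-selective, and the zero estimator is $0$-selective. The other half of selective shrinkage, that signals be spared, is measured by the maximal risk
$$r(\hat\beta)=\sup_\beta\ \sigma^{-2}\,\mathbb E_\beta|X(\hat\beta-\beta)|^2=\sup_\theta\ \mathbb E_\theta|T-\theta|^2 .$$
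For a given $X$ and $\sigma$, let
$$\mathcal R_{\rm all}(\eta)\le\mathcal R_{\rm grad}(\eta)\le\mathcal R_{\rm Bayes}(\eta)$$
be the infima of $r(\hat\beta)$ over $\eta$-selective estimators in three classes: all estimators, gradient rules, and posterior means with $\hat\sigma=\sigma$.

## 3. The price of selective shrinkage

### 3.1. Conditions

The lower bound is proved for Gaussian designs:
$$X\text{ has i.i.d. }N(0,1)\text{ entries and }p\le n/2. \tag{G}$$
All risks are conditional on $X$. The upper bounds hold for every design satisfying
$$\|R-I\|\le\epsilon,\qquad \rho:=C_0\,\epsilon\,(\log p)^{3/2}\le 1/4, \tag{N}$$
where $C_0$ is the absolute constant in Lemma 3 of the Appendix.

**Remark 1.** Under (G), the singular values of $X$ lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=0.09\sqrt n$ shows that, with probability at least $1-2e^{-cn}$,
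$$\frac1{4n}I\preceq(X^TX)^{-1}\preceq\frac{25}{n}I,\qquad\text{and hence}\qquad \frac1{100}I\preceq R\preceq100\,I. \tag{1}$$
Taking $t=\sqrt p$ shows that (N) holds with $\epsilon=C\sqrt{p/n}$ and probability tending to one, if $p\to\infty$ and $p\log^3p=o(n)$.

### 3.2. The lower bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (G), let $1\le k<p$ be an integer, and put $\eta_k=\{cp/(kn)\}^{2k}$. With probability at least $1-c^{-1}pe^{-cp/k}$, for every $0<\eta\le\eta_k/e$,*
$$\mathcal R_{\rm grad}(\eta)\ \ge\ B:=p\left(\frac{c\,p^2}{k^2n}\right)^{k}\log\frac{\eta_k}{\eta}.$$
*More precisely, there is a $\theta^*$ with $|\theta^*|^2\ge4B$ such that every $\eta$-selective gradient rule satisfies*
$$\langle\mathbb E_{\theta^*}T,\theta^*\rangle\le\tfrac12|\theta^*|^2 .$$

**Remark 2.** The signal $\theta^*$ is the same for all priors and penalties. The bound is therefore not an effect of light tails, and a heavier slab does not remove it.

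**Remark 3.** Suppose $n$ is a fixed multiple of $p$, with $n\ge2p$. For each $k$, a sufficiently small *constant* $\eta$ forces a risk of order at least $p^{k+1}$. Thresholded OLS achieves the same shrinkage with risk $O(p)$.

### 3.3. A matching construction

We first state a key lemma. A *descent path* from $v\in\mathbb R^p$ is specified by any finite list of indices $j_1,\dots,j_N$ and the recursion
$$v_0=v,\qquad t_i=\langle u_{j_i},v_{i-1}\rangle,\qquad v_i=v_{i-1}-t_iu_{j_i}.$$
Step $i$ sets coefficient $j_i$ to zero by an orthogonal projection. Consequently
$$D:=\sum_i t_i^2=|v|^2-|v_N|^2. \tag{2}$$
Write $S_k=\sum_{l=0}^k(\epsilon\sqrt p)^l$.

**Lemma 1.** *Assume (N). For every descent path and every integer $k\ge0$, the steps can be written as $t=t'+t''$, where $t'$ has at most $2p^{k+1}$ nonzero entries,*
$$\sum_i|t_i'|\le S_k\sqrt{pD},\qquad\text{and}\qquad \#\{i:|t_i''|>\lambda\}\le\frac{6\rho^{2k+2}D}{\lambda^2}\quad\text{for all }\lambda>0.$$

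For a function $g\ge0$ with $g(0)=0$, define the penalty
$$f(v)=\sup\ \sum_i\{g(t_i)-t_i^2/4\}, \tag{3}$$
where the supremum is over all descent paths from $v$, including the empty one.

The orthogonal case shows what (3) does. There, each coordinate can be moved only once, so
$$f(v)=\sum_j\{g(\langle u_j,v\rangle)-\langle u_j,v\rangle^2/4\}_+ .$$
If $g$ rises from zero to a large constant just outside a small interval, then $e^{-f}$ is a product prior with a narrow spike, a trough and a flat slab. In a correlated design, setting one coefficient to zero disturbs the others, and (3) charges for all the corrections that may follow. Lemma 1 shows that the total charge is bounded, provided $g$ ignores sufficiently small steps.

**Theorem 2.** *Assume (N). Let $k\ge0$ be an integer and $0<\eta\le1/2$. There is an absolute constant $C$ such that the following hold.*

(i) *If $\eta\ge C\rho^{4k+4}\log(1/\eta)$, there is an $\eta$-selective penalized least squares estimator with*
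$$r(\hat\beta)\le C\,p\,S_k^2\log(1/\eta).$$
*There is also an $\eta$-selective posterior mean with working variance $\hat\sigma^2=\eta\sigma^2/(8p)$ that obeys this bound.*

(ii) *If $\eta\ge C(k+1)\rho^{2k+2}\log(p/\eta)$, then*
$$\mathcal R_{\rm Bayes}(\eta)\le C(k+1)\,p^{k+1}\log(p/\eta).$$

### 3.4. The exact order

Combining the two bounds gives our main result.

**Theorem 3.** *Fix $0<a<1$ and $b>0$. Assume (G) with $n=\lceil p^{1+a}\rceil$, and let $\eta=p^{-b}$. With probability tending to one as $p\to\infty$, the following hold with constants depending only on $a$ and $b$.*

(i) $\mathcal R_{\rm all}(\eta)\asymp p\log p$.

(ii) *If $b/(2a)$ is not an integer, then*
$$\mathcal R_{\rm grad}(\eta)\asymp p\,(p^2/n)^{\lfloor b/(2a)\rfloor}\log p .$$

(iii) $\mathcal R_{\rm grad}(\eta)\le\mathcal R_{\rm Bayes}(\eta)\lesssim p^{1+\lfloor b/a\rfloor}\log p$.

**Remark 4.** For $n=\lceil p^{3/2}\rceil$, the order in (ii) is $p\log p$ when $0<b<1$, $p^{3/2}\log p$ when $1<b<2$, $p^2\log p$ when $2<b<3$, and so on. These designs satisfy $\|R-I\|\to0$. Asymptotic orthogonality in operator norm therefore does not suffice for the orthogonal theory to carry over.

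**Remark 5.** For posterior means with the true variance, selective shrinkage has no extra cost in order when $b<a$. It has a polynomial cost when $b>2a$. For $a\ge1$, Theorem 2(i) gives $\mathcal R_{\rm grad}(\eta)\lesssim p\log p$ for every fixed $b$, so the staircase for gradient rules is confined to $n\ll p^2$.

## 4. Discussion

Under orthogonality, a single prior can shrink every null coefficient without regard to the others, at a logarithmic cost in risk. In the Gaussian designs of Theorem 3 this remains possible up to a point, after which the cost is polynomial. The data are not the obstacle, since thresholded OLS pays only the logarithm. The obstacle is that all coordinates of a posterior mean are derivatives of one convex function.

The scope of these results should be kept in mind. Definition 2 is uniform over all values of the other coefficients, including dense ones. Our bounds thus do not conflict with the pointwise theorem of Ishwaran and Rao (2011), and they do not address the particular spike rate proposed there. We make no claim about posterior medians, multistage procedures, or posterior means that integrate over a prior on $\sigma$. The priors in Theorem 2 are improper and depend on $X$ and $\sigma$. We do not claim that they are normal scale mixtures or that they are easy to compute.

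Two questions remain open. The first is the exact exponent of $\mathcal R_{\rm Bayes}$, for which Theorem 3 gives only upper and lower bounds. The second is the proportional regime $n\asymp p$, where Theorem 1 applies but condition (N) is not available.

## Appendix. Proofs

We begin with two properties of the mean function $\mu(\theta)=\mathbb E_\theta T$.

**Lemma 2.** *For an $\eta$-selective estimator, $\mu(\theta)$ exists for all $\theta$, and*
$$|\langle u_j,\mu(\theta)\rangle|\le\sqrt\eta\,\exp\{\langle u_j,\theta\rangle^2/2\}. \tag{4}$$
*If the estimator is also a gradient rule, there is a convex $\Psi:\mathbb R^p\to\mathbb R$ with $\mu(\theta)\in\partial\Psi(\theta)$ for all $\theta$.*

**Proof.** Let $t=\langle u_j,\theta\rangle$ and $\theta_0=\theta-tu_j$. The $j$th coefficient is null at $\theta_0$, and the likelihood ratio $dP_\theta/dP_{\theta_0}$ has second moment $e^{t^2}$ under $P_{\theta_0}$. The Cauchy–Schwarz inequality gives integrability and (4).

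For a gradient rule, let $\theta_1,\dots,\theta_q,\theta_{q+1}=\theta_1$ be any cycle. For each residual and each $\xi\in\mathbb R^p$, summing subgradient inequalities gives
$$\sum_i\langle T(\theta_i+\xi),\theta_{i+1}-\theta_i\rangle\le0 .$$
Average over $\xi\sim N(0,I_p)$ and over the residual, which is independent of $z$ and has a law free of $\theta$. This shows that $\mu$ is cyclically monotone. A cyclically monotone map is contained in the subdifferential of a proper convex function (Rockafellar, 1970, Theorem 24.8). That function is finite because it has a subgradient everywhere. □

**Proof of Theorem 1.**

*Step 1: the design.* Apply Gram–Schmidt to the columns of $X$ in the order $X_p,\dots,X_1$, obtaining $e_p,\dots,e_1$. By the Bartlett decomposition, the matrix $W_{ij}=\langle e_i,X_j\rangle$ is lower triangular with independent entries, and $W_{ij}\sim N(0,1)$ for $j<i$. Since $(\tilde u_j)$ is the basis dual to $(X_j)$, we have $e_i=\sum_{j\le i}W_{ij}\tilde u_j$. Hence $e_1,\dots,e_i$ and $u_1,\dots,u_i$ have the same span, and
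$$u_i=\kappa_i\Big(e_i-\sum_{j<i}W_{ij}\tilde u_j\Big),\qquad \kappa_i=\langle u_i,e_i\rangle. \tag{5}$$
Under (1) we have $\kappa_i\ge1/10$. We work in the coordinates $(e_i)$, in which $\tilde u_j$ depends only on the first $j$ rows of $W$.

Let $m=\lfloor p/(k+1)\rfloor\ge p/(4k)$. Split the first $(k+1)m$ indices into consecutive blocks $B_0,\dots,B_k$ of size $m$, and let $U_\ell$ be the span of the $u_j$ with $j\in B_0\cup\dots\cup B_\ell$. For $j\in B_0$, let $(d_j)$ be the basis of $U_0$ dual to $(u_j)_{j\in B_0}$. For $j$ in later blocks, let $d_j=e_j$. In both cases $|d_j|\ge1$. Put
$$Y_\ell=\Big\{\sum_{j\in B_\ell}\alpha_jd_j:\ |\alpha_j|\le1\Big\}.$$
We claim that, except with probability $2e^{-cn}+pe^{-cm}$, (1) holds and
$$\max_{v\in Y_\ell}\langle u_i,v\rangle\ge G:=\frac{m}{60\sqrt n}\qquad(0\le\ell<k,\ i\in B_{\ell+1}). \tag{6}$$

Fix such $\ell$ and $i$, and condition on the first $i-1$ rows of $W$. Suppose that the Gram matrix of $\tilde u_1,\dots,\tilde u_{i-1}$ has eigenvalues in $[1/(4n),25/n]$. This event is determined by those rows and is implied by (1). On it, $Y_\ell$ lies in the ball of radius $10\sqrt m$. Moreover, for $v\in U_\ell$, the variable $\xi(v)=\sum_{j<i}W_{ij}\langle\tilde u_j,v\rangle$ is centered Gaussian with variance between $|v|^2/(4n)$ and $25|v|^2/n$.

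It follows that $\max_{Y_\ell}\xi=\sum_{j\in B_\ell}|\xi(d_j)|$ has mean at least $m/(3\sqrt n)$ and is a $50\sqrt{m/n}$-Lipschitz function of $(W_{ij})_{j<i}$. By Gaussian concentration it is at least $m/(6\sqrt n)$, except with probability $e^{-cm}$. Equation (5), the symmetry of $Y_\ell$ and a union bound give (6). From now on assume (1) and (6).

*Step 2: a basic inequality.* Put $M^2=\log(\eta_k/\eta)\ge1$, $\delta=\sqrt{\eta_k}$ and $\Delta=10\delta\sqrt p$. Let $\Psi$ be as in Lemma 2. By (4), $|\langle u_j,\mu(v)\rangle|\le\delta$ whenever $|\langle u_j,v\rangle|\le M$.

Suppose $v'-v=\sum_{j\in S}\alpha_ju_j$ and $|\langle u_j,v\rangle|\le M$ for all $j\in S$. The subgradient inequality at $v$, followed by (1), gives
$$\Psi(v)\le\Psi(v')+\delta\sum_{j\in S}|\alpha_j|\le\Psi(v')+\Delta|v'-v|. \tag{7}$$

*Step 3: induction over blocks.* Let $r_\ell=M(G/10)^\ell$ and $\gamma_\ell=40(\ell+1)\Delta Mm^{\ell+1/2}$. We show that
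$$\Psi(w+v)\le\Psi(w)+\gamma_\ell\qquad\text{for all }v\in r_\ell Y_\ell\text{ and }w\perp U_\ell. \tag{8}$$
For $\ell=0$ this follows from (7) with $S=B_0$.

Assume (8) for some $\ell<k$. Let $i\in B_{\ell+1}$, let $w$ be orthogonal to $u_1,\dots,u_i$, and let $|s|\le r_{\ell+1}$. Put $t=s/\kappa_i$, so that $|t|\le Gr_\ell$. By (6) there is $v\in r_\ell Y_\ell$ with $\langle u_i,v\rangle=-t$. Note that $|t|\le|v|\le10\sqrt m\,r_\ell$.

The point $w+v+tu_i$ is orthogonal to $u_i$. So (7) with $S=\{i\}$ gives
$$\Psi(w+v+tu_i)\le\Psi(w+v)+\Delta|t|.$$
The point $w+se_i$ is orthogonal to $u_1,\dots,u_{i-1}$. It differs from $w+v+tu_i$ by $v+t(u_i-\kappa_ie_i)$, which lies in their span and has norm at most $|v|+|t|$. A second use of (7), and then (8), give
$$\Psi(w+se_i)\le\Psi(w+v)+3\Delta|v|\le\Psi(w)+\gamma_\ell+30\Delta\sqrt m\,r_\ell. \tag{9}$$

Now start from any $w\perp U_{\ell+1}$ and add the coordinates of a point of $r_{\ell+1}Y_{\ell+1}$ one at a time, in decreasing order of $i$. The orthogonality needed for (9) holds at every stage. Since $r_\ell\le Mm^\ell$, the total increase in $\Psi$ is at most $m(\gamma_\ell+30\Delta\sqrt m\,r_\ell)\le\gamma_{\ell+1}$. This proves (8).

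*Step 4: conclusion.* Let $\theta^*=\frac12r_k\sum_{i\in B_k}e_i$, so that $|\theta^*|^2=M^2m(G/10)^{2k}/4$. By (8) with $w=0$, both $\Psi(2\theta^*)$ and $\Psi(-\theta^*)$ are at most $\Psi(0)+\gamma_k$. Convexity then gives $\Psi(\theta^*)\ge\Psi(0)-\gamma_k$, and so
$$\langle\mu(\theta^*),\theta^*\rangle\le\Psi(2\theta^*)-\Psi(\theta^*)\le2\gamma_k .$$
Since $M\ge1$, the right side is at most $|\theta^*|^2/2$ provided
$$6400(k+1)\sqrt{p/m}\;\delta\le\{G^2/(100m)\}^k .$$
We have $G^2/m\ge p/(14400\,kn)$, $p/m\le4k$ and $\delta=\{cp/(kn)\}^k$. The condition therefore holds for all $k\ge1$ if $c$ is small enough. The same estimates give $|\theta^*|^2\ge4B$. Finally, the risk at $\theta^*$ is at least $|\mu(\theta^*)-\theta^*|^2\ge|\theta^*|^2/4$. □

The proof of Lemma 1 needs a way to measure oscillation. For $h:\{0,\dots,N\}\to\mathbb R$, let $N_\lambda(h)$ be the largest number of disjoint intervals $(i,i']$ with $|h(i')-h(i)|>\lambda$. For $w:\{0,\dots,N\}\to\mathbb R^p$, put
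$$J(w)=\sup_{\lambda>0}\ \lambda^2\sum_{j=1}^pN_\lambda(w_j).$$
This quantity is finite. Since $N_\lambda(h+h')\le N_{\lambda/2}(h)+N_{\lambda/2}(h')$, it satisfies
$$J(w+w')\le4J(w)+4J(w'). \tag{10}$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every $p\ge2$, every $p\times p$ matrix $A$, and every $N$ and $w$,*
$$J(Aw)\le C_0^2\|A\|^2(\log p)^3J(w).$$

**Proof.** We may assume $\|A\|=1$ and $J(w)=1$. Write $L_p=\log(2p)$.

For $h>0$, define a step function $w^h$ as follows. It starts at $w(0)$, and it is reset to $w(i)$ whenever $w(i)$ is at distance more than $h$ from its current value. Thus $|w-w^h|\le h$ at all times.

We first bound the number $q$ of resets. Let $x_1,\dots,x_q\in\mathbb R^p$ be the jumps of $w^h$. They are increments of $w$ over disjoint intervals, and each has norm greater than $h$. With $h'=h/\sqrt{2p}$,
$$qh^2\le\sum_{r,j}\min(x_{rj}^2,h^2)\le qp\,h'^2+\int_{h'}^h2\lambda\sum_jN_\lambda(w_j)\,d\lambda\le\frac{qh^2}2+L_p .$$
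Hence $w^h$ has at most $2L_p/h^2$ jumps.

Fix $\lambda>0$. Let $h_r=2^r\lambda/4$ for $0\le r\le Q:=\lceil\log_2(4\sqrt p)\rceil$, and decompose
$$w=(w-w^{h_0})+\sum_{r=1}^Q\phi_r+w^{h_Q},\qquad \phi_r=w^{h_{r-1}}-w^{h_r}. \tag{11}$$
The step function $\phi_r$ starts at zero, has at most $10L_p/h_r^2$ jumps, and has norm at most $3h_r/2$. The squared norms of its values, summed over its constant pieces, thus total at most $23L_p$. The same is true of $A\phi_r$.

For each $j$, take any family of disjoint intervals. Among the intervals on which $(A\phi_r)_j$ has a nonzero increment, each constant piece contains at most one left endpoint and at most one right endpoint. Using $(x-x')^2\le2x^2+2x'^2$, we obtain
$$\sum_j\ \sum_{\text{intervals}}\{\text{increment of }(A\phi_r)_j\}^2\le92L_p. \tag{12}$$

Now choose, for each $j$, disjoint intervals on which $(Aw)_j$ changes by more than $\lambda$. Since $h_Q\ge\lambda\sqrt p$, at most $p\cdot2L_p/h_Q^2\le2L_p/\lambda^2$ of all these intervals contain a jump of $w^{h_Q}$. On each remaining interval, the last term of (11) contributes nothing and the first contributes at most $\lambda/2$. Hence $\sum_r(A\phi_r)_j$ changes by more than $\lambda/2$ there. By (12) and Minkowski's inequality, there are at most $368\,Q^2L_p/\lambda^2$ such intervals. Therefore $J(Aw)\le(2+368\,Q^2)L_p\le C_0^2(\log p)^3$. □

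**Proof of Lemma 1.** Let $A=R-I$, which has zero diagonal. If index $j_i$ was used before time $i$, let $i^-$ be the last such time. Since $\langle u_{j_i},v_{i^-}\rangle=0$,
$$t_i=-\sum_{i^-<l<i}A_{j_ij_l}\,t_l .$$
Define a linear map $\mathcal A$ on $\mathbb R^N$ by
$$(\mathcal As)_i=-\sum_{i^-<l<i}A_{j_ij_l}s_l,$$
with $(\mathcal As)_i=0$ when $j_i$ is used for the first time. Let $t^0$ equal $t$ at first uses and zero elsewhere. Then $t=t^0+\mathcal At$. Iterating gives $t=t'+t''$, with
$$t'=\sum_{l=0}^k\mathcal A^lt^0,\qquad t''=\mathcal A^{k+1}t .$$

For given $l$ and $j$, at most one time $i$ has $j_i=j$ and $i^-<l<i$. So each column of $\mathcal A$ has at most $p$ nonzero entries and has $\ell_1$ norm at most $\epsilon\sqrt p$. The vector $t^0$ has at most $p$ nonzero entries and $\ell_1$ norm at most $\sqrt{pD}$. Both assertions about $t'$ follow.

For $s\in\mathbb R^N$, define the cumulative path $Zs$ by
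$$(Zs)_j(i)=\sum_{l\le i:\ j_l=j}s_l .$$
If $j$ is used at all, let $\varphi_j(i)$ be its last use at or before time $i$, or its first use if there has been none. The definition of $\mathcal A$ telescopes to
$$(Z\mathcal As)_j(i)=(AZs)_j(\varphi_j(0))-(AZs)_j(\varphi_j(i)).$$
If $j$ is never used, the left side is zero. Since $\varphi_j$ is nondecreasing, this time change cannot increase $N_\lambda$. Lemma 3 therefore gives
$$J(Z\mathcal As)\le J(AZs)\le\rho^2J(Zs). \tag{13}$$

Each coordinate of $Zt^0$ jumps at most once, so $J(Zt^0)\le D$. By (10) and (13), $J(Zt)\le4D+4\rho^2J(Zt)$. As $\rho\le1/4$, this yields $J(Zt)\le6D$. Applying (13) another $k+1$ times gives $J(Zt'')\le6\rho^{2k+2}D$. Finally, each $t_i''$ is the increment of $(Zt'')_{j_i}$ over $(i-1,i]$, which proves the last assertion. □

**Proof of Theorem 2.** The penalty (3) is nonnegative. Placing one extra step at the start of a path shows that
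$$f(v_0+tu_j)\ge f(v_0)+g(t)-t^2/4\qquad(v_0\perp u_j,\ t\in\mathbb R). \tag{14}$$
For a fixed list of indices, $t_i$ and $v_N$ are linear in $v$. Hence, by (2), for any $H\ge0$,
$$g(t)-t^2/4+Ht^2/2\ \text{ convex}\quad\Longrightarrow\quad f(v)+H|v|^2/2\ \text{ convex}. \tag{15}$$
Write $\zeta=\langle u_j,z\rangle$, which is standard normal when $\beta_j=0$.

*Part (i).* Take $g(t)=M(|t|-\delta)_+$, with $\delta=\sqrt\eta/8$ and $M^2=16\log(640/\eta)$. For large $C$, the hypothesis gives $48M\rho^{2k+2}\le\delta$. By Lemma 1, every path satisfies
$$\sum_ig(t_i)\le M\sum_i|t_i'|+M\int_\delta^\infty\#\{i:|t_i''|>\lambda\}\,d\lambda\le MS_k\sqrt{pD}+D/8 .$$
Subtracting $D/4$ and maximizing over $D$, we find $0\le f\le2M^2pS_k^2$.

By (15) with $H=1/2$, the function $V(v)=|z-v|^2/2+f(v)$ is strongly convex with modulus $1/2$. Let $T$ be its unique minimizer. From $V(T)\le V(z)$ we get $|T-z|^2\le4M^2pS_k^2$. The risk is therefore at most $2p+8M^2pS_k^2$.

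Let $t=\langle u_j,T\rangle$. The inequality $V(T)\le V(T-tu_j)$, together with (14), gives
$$g(t)+t^2/4\le\zeta t .$$
Thus $|t|\le4|\zeta|$ always, and $|t|\le2\delta$ when $|\zeta|\le M/2$. If $\beta_j=0$, it follows that
$$\mathbb Et^2\le4\delta^2+16\,\mathbb E[\zeta^2;\,|\zeta|>M/2]\le4\delta^2+40e^{-M^2/16}=\eta/8 .$$

For the posterior mean, take the prior density $e^{-f/\tau^2}$ and $\tau^2=\eta/(8p)$. The posterior density is proportional to $e^{-V/\tau^2}$. Integration by parts shows that $\langle\nabla V(v),v-T\rangle$ has posterior mean $p\tau^2$. By strong convexity, this inner product is at least $|v-T|^2/2$. The posterior mean of $v$ is therefore within squared distance $2p\tau^2=\eta/4$ of $T$. It is $\eta$-selective and obeys the stated risk bound.

*Part (ii).* Fix an even $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Take
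$$g(t)=L\chi(t/\delta),\qquad \delta=\sqrt\eta/4,\qquad L=C_1(k+1)\log(p/\eta),$$
where $C_1$ is a large absolute constant chosen below. For $C$ large relative to $C_1$, the hypothesis gives $24L\rho^{2k+2}\le\delta^2$. By Lemma 1,
$$\sum_ig(t_i)\le L\,\#\{i:|t_i|>\delta\}\le2Lp^{k+1}+D/4 .$$
Hence $0\le f\le F:=2Lp^{k+1}$.

Statement (15) applies with $H=CL/\delta^2$. At any point $v$, convexity then supplies a vector $s$ with $f(v+w)\ge f(v)+\langle s,w\rangle-H|w|^2/2$ for all $w$. Taking $w=s/H$ gives $|s|^2\le2HF$. So $f$ is $K$-Lipschitz with $K=CLp^{(k+1)/2}/\sqrt\eta$, and we may assume $K\ge\sqrt L\ge1$.

Let $T$ be the posterior mean under the prior density $e^{-f}$ and the true variance. The posterior density is at most $e^F$ times the $N(z,I_p)$ density. Jensen's inequality therefore gives $\langle w,T-z\rangle\le F+|w|^2/2$ for every $w$. Taking $w=T-z$ yields $|T-z|^2\le2F$, so the risk is at most $2p+4F$.

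To check selectivity, write $v=v_0+tu_j$ with $v_0\perp u_j$. Given $v_0$, the posterior density of $t$ is proportional to
$$h(t)=\exp\{\zeta t-t^2/2-f(v_0+tu_j)+f(v_0)\}.$$
Suppose $|\zeta|\le\sqrt L/2$. Then $h\ge e^{-3}$ on $[-1/K,1/K]$, so $\int h\ge c/K$. By (14),
$$\int_{|t|>2\delta}|t|\,h(t)\,dt\le e^{-L}\int|t|\,e^{\zeta t-t^2/4}\,dt\le Ce^{-L+2\zeta^2}\le Ce^{-L/2}.$$
These bounds do not depend on $v_0$, so $|\langle u_j,T\rangle|\le2\delta+CKe^{-L/2}$.

For all other $\zeta$, we use $|\langle u_j,T\rangle|\le|\zeta|+\sqrt{2F}$. When $\beta_j=0$, this case has probability at most $2e^{-L/8}$. Combining the two cases,
$$\mathbb E\langle u_j,T\rangle^2\le8\delta^2+CK^2e^{-L}+CFe^{-L/16}\le\frac\eta2+\frac{CL^2p^{k+1}}{\eta}\,e^{-L/16}.$$
The constants in this display do not depend on $C_1$. The right side is therefore at most $\eta$ when $C_1$ is large enough. □

**Proof of Theorem 3.** By Remark 1, we may assume (1), and also (N) with $\epsilon=C\sqrt{p/n}$. Then $\rho^2=p^{-a+o(1)}$.

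(i) Soft-threshold each OLS coordinate at $Ms_j$, where $M^2=2\log(1/\eta)$. For standard normal $\zeta$ we have $\mathbb E(|\zeta|-M)_+^2\le e^{-M^2/2}=\eta$, so this estimator is $\eta$-selective. By (1), $|T-z|^2\le100pM^2$, which gives the upper bound.

For the lower bound, choose $\theta$ with $\langle u_j,\theta\rangle=\sqrt{\log(1/\eta)}$ for all $j$. By (4), every $\eta$-selective estimator has $|\langle u_j,\mu(\theta)\rangle|\le1$. By (1), its squared bias is at least $p\{\sqrt{\log(1/\eta)}-1\}^2/100$ for large $p$.

(ii) Let $k=\lfloor b/(2a)\rfloor$, so that $2ak<b<2a(k+1)$. The second inequality shows that Theorem 2(i) applies for large $p$. Since $S_k^2\asymp(p^2/n)^k$, the upper bound follows. If $k=0$, the lower bound follows from part (i). If $k\ge1$, then $\eta_k/\eta\asymp p^{b-2ak}$, so $\log(\eta_k/\eta)\asymp\log p$ and Theorem 1 gives the lower bound.

(iii) The first inequality holds because posterior means are gradient rules. For the second, let $k=\lfloor b/a\rfloor$. Then $b<a(k+1)$, so Theorem 2(ii) applies for large $p$. □
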